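# Bellman Residual Orthogonalization Is Universal for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for offline reinforcement learning with a realizable value class rest on a long list of sufficient conditions. We give a condition that is necessary and sufficient. Fix $N$ candidate value functions and any oracle inequality, whose uncertainty penalty may depend arbitrarily on the environment and the data distribution. For procedures that tolerate adaptive sampling and irrelevant state coordinates, we determine the sample complexity of this inequality up to a factor $O(\log N)$. It is governed by the posterior mean of the Bellman error under a least favorable prior. Orthogonalizing the Bellman residual against a few learned test functions attains it, from transitions or from trajectories. Test functions also match any unrestricted procedure that uses $n$ independent transitions of $\Lambda$ bits each. They need $O(n^2\Lambda\log N)$ samples to do so, and the term $n^2\Lambda$ is tight. Consequently, a small test class is necessary for sample efficiency, and so are weak forms of importance-weight realizability and Bellman closure in the settings where these assumptions are used.

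## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy for an unknown Markov decision process (MDP) from a fixed dataset. In large state spaces, prior knowledge is usually supplied as a class of functions that contains the relevant action-value function. This assumption, called realizability, suffices for regression. It does not suffice for offline RL, even when the data have bounded concentrability [FKSX22] and consist of whole trajectories [JRSW24].

Every positive result therefore adds something. Examples are Bellman closure [CJ19, XCJ+21], partial closure [Zan23], a class of importance weights [UHJ20, JH20], stronger coverage [XJ21], and invertibility of the LSTD system [PKBK23, AHKJ26]. Zanette and Wainwright [ZW22] showed that several of these results come from one principle: require the Bellman residual to be nearly orthogonal to a class of *test functions*. Each test class yields an oracle inequality. They leave the choice of class to the user and prove no converse.

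Two questions remain. Can an algorithm of another kind obtain a guarantee that no test class gives? And what determines the sample complexity of a given problem? The second was posed by Foster et al. [FKSX22, Section 4], who asked for a sharp, distribution-dependent characterization that recovers both the positive and the negative results. We answer both questions for oracle inequalities and confidence intervals.

**Conceptual contributions.**

1. We characterize the sample complexity of every oracle inequality up to a factor logarithmic in the size of the value class, and show that learned test functions attain it (Theorem 1). The constants do not depend on the state space, the discount factor, the episode length or a model class. The lower bound applies to all procedures that share two robustness properties with the estimator of [ZW22].
2. For transition data, we show that giving up this robustness saves at most a polynomial amount, and we determine the polynomial (Theorem 2).

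**Necessary conditions.** The standard assumptions have converses.

1. An oracle inequality is attainable with polynomially many transitions if and only if a fixed test class of polynomial entropy certifies it (Corollary 1).
2. For convex value classes, it is attainable only if a small class contains approximate importance weights (Corollary 2).
3. Large Bellman error can be detected under every data distribution if and only if its signs lie in a small class, which is a weak form of closure (Corollary 3).

**Known concentrability.** We also treat point estimation when a concentrability bound is promised in advance, as in [FKSX22]. There the answer is given by an explicit convex program (Proposition 1).

Section 6 discusses related work, the techniques we borrow, and the limits of these results.

## 2 Background and set-up

The letter $c$ denotes a positive universal constant that may change between occurrences. Sample complexities are positive integers or $+\infty$.

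### 2.1 Markov decision processes and Bellman errors

Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a finite reward set with $\{-1,1\}\subseteq\mathcal R\subset[-1,1]$, a discount factor $\gamma\in[0,1)$ and a start distribution $\nu$. Write $x=(s,a)$ and $y=(r,s^+)$. An MDP is a kernel $M(y\mid x)$, so the reward and successor may be dependent. A policy $\pi$ has action-value function $Q^\pi$ and value $V^\pi$.

Each policy $\pi$ in a class $\Pi$ comes with a class $\mathcal Q^\pi$ of functions with $\|Q\|_\infty\le 1/4$. A *candidate* is a pair $(\pi,Q)$ with $Q\in\mathcal Q^\pi$. The number of candidates is $N<\infty$. For a candidate, define its predicted value, temporal difference (TD) error and Bellman error by
$$J(Q)=\mathbb E_{s\sim\nu}Q(s,\pi),\qquad \delta(x,y)=Q(x)-r-\gamma Q(s^+,\pi),\qquad \mathcal B^\pi Q(x)=\mathbb E_{y\sim M(\cdot\mid x)}\delta(x,y).$$
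Our normalization ensures that
$$|\delta|\le \tfrac32,\qquad \max_y\delta(x,y)\ge\tfrac12,\qquad \min_y\delta(x,y)\le-\tfrac12\qquad\text{for every }x.\tag{1}$$

An *episode* consists of $H\ge1$ consecutive transitions. An *instance* $I$ is an MDP together with a law for the first state of an episode and a behavior rule, which may depend on the earlier part of the episode. The dataset consists of independent episodes. The case $H=1$ is the usual model of independent transitions with $x\sim\mu$. We call $I$ *realizable for* $\pi$ if $Q^\pi\in\mathcal Q^\pi$.

### 2.2 Penalties and attainability

A *penalty* is an arbitrary function $u(\pi,I)\in[0,\infty]$. The associated oracle inequality is
$$V^{\widehat\pi}\ \ge\ \max_{\pi\in\Pi}\{V^\pi-u(\pi,I)\}.\tag{2}$$
Any coverage coefficient or structural condition can be encoded in this way. For example, $u$ may equal $\epsilon$ on instances with Bellman closure and concentrability at most $C$, and $\infty$ elsewhere.

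To make our lower bounds as strong as possible, we require (2) only in its simplest case. There, one policy competes with a fallback of known value and zero penalty.

**Definition 1 (Attainability).** The penalty $u$ is *attainable with $n$ episodes* if, for every $\pi\in\Pi$ and $v\in\mathbb R$, some randomized rule chooses between $\pi$ and a fallback of value $v$ as follows. On every instance realizable for $\pi$, with probability at least $3/4$:

- *Safety:* it chooses the fallback if $V^\pi<v$.
- *Power:* it chooses $\pi$ if $V^\pi-u(\pi,I)>v$.

Let $n_{\rm iid}$ be the least such $n$.

These two conditions are exactly (2) for the two options. If an algorithm charges a penalty $\epsilon$ for the fallback, running it with fallback value $v+\epsilon$ attains $u+\epsilon$.

The confidence bounds of [ZW22] have two further properties: they hold for adaptively collected data, and they do not depend on the size of the state space. To formalize the second, let states carry a *tag* in $[L]$, which the rule observes but the policies and candidates ignore.

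**Definition 2 (Robust attainability).** The penalty is *robustly attainable with $n$ episodes* if, for every $L$, $\pi$ and $v$, some rule for tagged data satisfies the following.

- Safety holds for every MDP on $\mathcal S\times[L]$ with $Q^\pi\in\mathcal Q^\pi$, even if the actions and the first state of each episode depend on all earlier data.
- Power holds on every instance realizable for $\pi$, when independent uniform tags are attached to its states.

Let $n_{\rm rob}$ be the least such $n$. Taking $L=1$ shows that $n_{\rm iid}\le n_{\rm rob}$.

The instances on which a candidate is too pessimistic for the penalty form the set
$$\mathcal I(\pi,Q)=\{I\text{ realizable for }\pi:\ J(Q)<V^\pi-u(\pi,I)\}.\tag{3}$$

## 3 Sample Complexity via the Weak Bellman Equations

### 3.1 Test functions, Bellman energy and confidence bounds

**Learning a test function.** As in [ZW22], a test function $f(o,x)$ may depend on an identifier $o$, which here is the earlier part of the episode. For a given candidate, its weighted residual on an episode and its *gain* are
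$$D_f=\sum_{h=1}^H f(o_h,x_h)\,\delta(x_h,y_h),\qquad G_I(f)=\mathbb E_I\big[D_f-4D_f^2\big].$$
Call $f$ *admissible* if $|f|\le1/6$ and all partial sums of $D_f$ lie in $[-\frac12,\frac12]$ for every conceivable episode. Admissible functions form a convex set, and $G_I$ is concave. For $H=1$, the gain is the weak residual $\langle f,\mathcal B^\pi Q\rangle_\mu$ minus a variance term.

Let $n_{\rm test}$ be the least $n$ such that every candidate has a *learner*. This is a map from $n$ episodes to an admissible $\widehat f$ such that
$$\mathbb P_I\big(G_I(\widehat f)\ge 1/n\big)\ge 3/4\qquad\text{for all }I\in\mathcal I(\pi,Q).$$
The learner only has to predict the TD error slightly better than chance. It need not estimate the Bellman error or any density ratio.

**Bellman energy.** Our complexity measure makes no reference to algorithms. Draw an instance from a finitely supported prior on $\mathcal I(\pi,Q)$, and then draw $n$ episodes from it. Number the transitions $t=1,\dots,nH$, with TD errors $\delta_t$. Let $\mathcal H_t$ be all the data preceding $y_t$, including $x_t$. Define
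$$b_t=\mathbb E[\delta_t\mid\mathcal H_t],\qquad \sigma_t^2=\mathbb E[\delta_t^2\mid\mathcal H_t],\qquad \Gamma_t=\frac{b_t^2}{\sigma_t^2+|b_t|},\qquad \mathcal E_n=\sum_{t=1}^{nH}\Gamma_t,$$
with $0/0=0$. Thus $b_t$ is the posterior mean of $\mathcal B^\pi Q(x_t)$. It is the Bellman error left after averaging over the environments that the data have not yet told apart. Set
$$n_{\rm agg}=\min\Big\{n:\ \mathbb E\min\{1,\mathcal E_n\}\ge\tfrac12\ \text{ for every candidate and every prior}\Big\}.\tag{4}$$

**Construction of the empirical set.** Given a failure probability $\eta\in(0,1)$, put
$$\kappa=\lceil\log(2N/\eta)\rceil,\qquad \rho=\log(4\kappa N/\eta),\qquad m=\lceil2\rho\,n_{\rm test}\rceil.$$
Run each candidate's learner on $\kappa$ disjoint batches, which are shared among the candidates. Using $m$ further episodes, retain the candidate if each of its $\kappa$ test functions satisfies
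$$\frac1m\sum_{i=1}^m D_{f,i}\ \le\ \frac1m\sum_{i=1}^m D_{f,i}^2+\frac{\rho}{m}.\tag{5}$$
This is a variance-adaptive form of the empirical weak Bellman constraint in [ZW22]. Let $\widehat V^\pi_{\min}$ be the least $J(Q)$ among the retained $Q\in\mathcal Q^\pi$, or $-1/4$ if there are none. Return $\widehat\pi\in\arg\max_\pi\widehat V^\pi_{\min}$.

### 3.2 Matching guarantees

**Theorem 1 (Characterization).** *For every choice of finite value classes, episode length and penalty,*
$$c^{-1}n_{\rm agg}\le n_{\rm test}\le c\,n_{\rm agg},\qquad\quad c^{-1}n_{\rm agg}\le n_{\rm rob}\le c\,n_{\rm agg}\log(2N).$$
*The estimator (5) uses at most $c\,n_{\rm agg}\log(2N/\eta)$ episodes. With probability at least $1-\eta$, it satisfies*
$$V^\pi-u(\pi,I)\ \le\ \widehat V_{\min}^\pi\ \le\ V^\pi$$
*simultaneously for all $\pi$ for which $I$ is realizable. In particular, if $I$ is realizable for all $\pi\in\Pi$, then $\widehat\pi$ satisfies (2).*

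See Sections 7.1–7.4 for the proof. The factor $\log N$ cannot be removed (Section 4.4).

We next drop the robustness requirements. Let $\Lambda=\log_2(|\mathcal S|^2|\mathcal A||\mathcal R|)$ be the number of bits in one transition.

**Theorem 2 (Unrestricted procedures).** *Let $H=1$.*

*(a) For every penalty, $n_{\rm agg}\le c\,n_{\rm iid}^2\Lambda$.*

*(b) For all integers $n\ge1$ and $k\ge12\log(2n)$, there is a problem with $N=2$ and $\Lambda\le ck$ in which $n_{\rm iid}\le cn$ and $n_{\rm agg}\ge n^2k/4$.*

See Sections 7.5 and 7.6. Thus the estimator (5) matches any algorithm that uses $n$ transitions, at a cost of $O(n^2\Lambda\log(2N))$ transitions.

**Confidence intervals.** The same bounds hold for intervals that must contain $V^\pi$ (safety) and lie within $u$ of it (power). One replaces the condition in (3) by $|J(Q)-V^\pi|>u(\pi,I)$ and reports the range of $J$ over the retained candidates. In the proofs, the event that a rule chooses $\pi$ becomes the event that the interval omits $J(Q)$.

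## 4 Necessary Conditions and Test Spaces

Throughout this section $H=1$. The corollaries are proved in Section 8.

### 4.1 Fixed test spaces

Let $d_\star$ be the least integer $d\ge1$ such that each candidate has a class $\mathcal F$ of $[-1,1]$-valued functions of $x$ with
$$\log|\mathcal F|\le d\qquad\text{and}\qquad\max_{f\in\mathcal F}\,\langle f,\mathcal B^\pi Q\rangle_\mu\ge 1/d\quad\text{on every instance in }\mathcal I(\pi,Q).\tag{6}$$

**Corollary 1.** *We have $d_\star\le c\,n_{\rm iid}^2\Lambda^2$ and $n_{\rm iid}\le c\,d_\star^2(d_\star+\log N)$.*

This is a converse to the main theorem of [ZW22]. Take the union of the classes in (6) as their test space. Once the sample size exceeds a polynomial in $d_\star$ and $\log N$, their population constraint set contains no $Q$ with $J(Q)<V^\pi-u$. In the two-sided version, their width bound, and hence the bound given by their off-policy cost coefficient, is at most $u$.

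### 4.2 Likelihood ratios

Let $d^\pi$ be the normalized occupancy measure of $\pi$. The weight $w=d^\pi/((1-\gamma)\mu)$ satisfies $J(Q)-\langle w,\mathcal B^\pi Q\rangle_\mu=V^\pi$ for every $Q$. Weight methods assume that it lies in a small class. An approximate version of this assumption is unavoidable. Here we allow $\mathcal Q^\pi$ to be infinite, with sup-norm covering numbers $\mathcal N(\cdot)$.

**Corollary 2.** *Let $\mathcal Q^\pi$ be compact and convex, and let $u$ be attainable with $n$ transitions. There are $d\le cn^2\Lambda^2$ and a class $\mathcal F$ of $[-1,1]$-valued functions, with $\log|\mathcal F|\le d+\log(3\mathcal N(1/(8d)))$, such that every realizable instance has a weight $w\in d\cdot\mathrm{conv}(\mathcal F)$ satisfying*
$$V^\pi-u(\pi,I)\ \le\ \min_{Q\in\mathcal Q^\pi}\big\{J(Q)-\langle w,\mathcal B^\pi Q\rangle_\mu\big\}\ \le\ V^\pi .$$

The middle expression is the population lower bound of Jiang and Huang [JH20].

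### 4.3 Bellman closure

Closure is used to eliminate candidates with large $\|\mathcal B^\pi Q\|_\mu$, whatever $\mu$ may be. Say that $Q$ is *refutable on a set $\mathcal I$ with $n$ samples* if some test rejects with probability at least $3/4$ on $\mathcal I$, and with probability at most $1/4$ whenever $Q^\pi=Q$.

Fix a candidate and any family $\mathcal M$ of MDPs. Let $\mathcal I_\epsilon$ consist of all pairs $(M,\mu)$ with $M\in\mathcal M$ and $\|\mathcal B^\pi Q\|_\mu\ge\epsilon$. Call a set $\mathcal G$ of $\pm1$-valued functions an *$\epsilon$-sign class* if, for each $M\in\mathcal M$, some $g\in\mathcal G$ equals the sign of $\mathcal B^\pi Q$ wherever $|\mathcal B^\pi Q|\ge\epsilon$. Under closure, $\mathcal B^\pi Q\in Q-\mathcal Q^\pi$, so there is such a class of size at most $|\mathcal Q^\pi|$.

**Corollary 3.** *Let $\epsilon\in(0,1]$. If $Q$ is refutable on $\mathcal I_\epsilon$ with $n$ samples, then there is an $\epsilon$-sign class with $\log|\mathcal G|\le c\,n^6\Lambda^7$. Conversely, given an $(\epsilon^2/6)$-sign class $\mathcal G$, the candidate is refutable on $\mathcal I_\epsilon$ with $c\,\epsilon^{-4}\log(2|\mathcal G|)$ samples.*

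Earlier lower bounds exhibit particular hard families that lack closure. Corollary 3 applies to every family.

### 4.4 Evaluating the energy

**A single instance.** If $\mathcal I(\pi,Q)=\{I\}$, the $\Gamma_t$ are i.i.d. and lie in $[0,1]$. The sample size required in (4) for this candidate is then of order
$$\left(\mathbb E_{x\sim\mu}\frac{(\mathcal B^\pi Q(x))^2}{\mathbb E[\delta^2\mid x]+|\mathcal B^\pi Q(x)|}\right)^{-1}.$$

**The factor $\log N$.** Take $\gamma=0$, one action, a start state $s_0$, and $\mu$ uniform on further states $z\in\mathbb F_2^k$. The class contains $0$ and, for each $\theta\in\mathbb F_2^k$, the function with $Q_\theta(s_0)=-1/4$ and $Q_\theta(z)=(-1)^{\theta^\top z}/4$. Let $u=0$ on one instance whose rewards are fair signs, and $u=\infty$ elsewhere. The formula above gives $n_{\rm agg}=O(1)$.

Now change only the reward means to $Q_\theta$, with $\theta$ uniform. The rewards remain independent fair signs whenever the sampled vectors are linearly independent. For $n\le k-2$ this has probability at least $3/4$, so $n_{\rm iid}>k-2$.

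**The barrier of Foster et al.** The following is a variant of the construction in [FKSX22]. Take $\gamma=1/2$, one action, rewards that are independent fair signs, and a hidden $\theta\in\{\pm1\}^S$. The start state $s_0$ moves to the middle state $(j,\theta_j)$, with $j$ uniform in $[S]$. The states $(j,\theta_j)$ and $(j,-\theta_j)$ move to absorbing states $s_{\rm in}$ and $s_{\rm out}$, respectively. Let $\mu$ put mass $1/3$ on $s_0$, mass $1/3$ on $s_{\rm in}$, and the rest uniformly on the middle states. The concentrability is $3/2$.

Let $u=0$ on these instances and $u=\infty$ elsewhere. For $\epsilon\le1/32$, use the class $\{0,Q\}$ with
$$Q(s_0)=-\epsilon,\qquad Q(j,\pm1)=-2\epsilon,\qquad Q(s_{\rm in})=0,\qquad Q(s_{\rm out})=-8\epsilon .$$
The Bellman error of $Q$ vanishes at $s_0$ and $s_{\rm in}$, and equals $\mp2\epsilon$ at $(j,\pm\theta_j)$.

Any transition involving the index $j$ reveals $\theta_j$. Let $R_n$ count the samples at middle states whose index was revealed earlier. Since $\sigma_t^2\asymp1$, we have $\mathcal E_n\gtrsim\epsilon^2R_n$ under every prior, and $\mathcal E_n\asymp\epsilon^2R_n$ under the uniform prior.

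Clearly $\mathbb ER_n\le\min\{n,n^2/S\}$. Conversely, for $n$ above a constant, the first half of the sample reveals $\gtrsim\min\{n,S\}$ indices with probability at least $3/4$. Given this, $R_n$ dominates a binomial variable with mean $\gtrsim\min\{n,n^2/S\}$. Theorem 1 therefore gives the exact order
$$n_{\rm rob}\asymp n_{\rm agg}\asymp \sqrt S/\epsilon+1/\epsilon^2 .$$

## 5 Known Concentrability

An oracle inequality must be safe when coverage fails. We now consider point estimation when coverage is promised instead.

Fix $H=1$, $\pi$, $\mu$ and $C\ge1$. Consider all realizable instances on $\mathcal S\times[L]$ whose start and data distributions reduce to $\nu$ and $\mu$ when tags are removed, and whose occupancy measure is at most $C$ times the data distribution. Let $n_{\rm pt}(\epsilon)$ be the least $n$ such that, for every $L$, some estimator is within $\epsilon$ of $V^\pi$ with probability at least $3/4$ on all these instances.

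Let $\mathcal V_Q$ be the polytope of laws $P(x,y)$ with $x$-marginal $\mu$ for which some $F$ satisfies, at every $x=(s,a)$,
$$0\le F\le CP,\qquad \sum_yP(x,y)\delta(x,y)=\sum_yF(x,y)\delta(x,y)=0,$$
$$\sum_yF(x,y)=\pi(a\mid s)\big\{(1-\gamma)\nu(s)+\gamma F(s^+=s)\big\}.$$
With $\min\emptyset=\infty$, define
$$h(\epsilon)=\min\Big\{1-\sum_{x,y}\sqrt{P(x,y)P'(x,y)}:\ P\in\mathcal V_Q,\ P'\in\mathcal V_{Q'},\ |J(Q)-J(Q')|>\epsilon\Big\}.$$
For each pair $Q,Q'\in\mathcal Q^\pi$, this is a convex program.

**Proposition 1.** *We have $\dfrac1{8h(2\epsilon)}\le n_{\rm pt}(\epsilon)\le1+\dfrac{\log(4N)}{h(\epsilon)}$.*

See Section 8 for the proof.

## 6 Additional Discussion

### 6.1 Additional literature

The closest characterization is that of Jia et al. [JRSW24]. They relate the worst-case cost of evaluation to concentrability in an MDP aggregated according to the value class. The Bellman energy replaces this fixed aggregation by posterior averaging, which lets it handle any prescribed family of instances. Perdomo et al. [PKBK23] characterize linear estimators, and Amortila et al. [AHKJ26] unify coverage notions for linear evaluation. Liu, Snyder and Wei [LSW26] give decision-estimation upper bounds under $Q^\star$-realizability. Convex offline bandits are characterized in [DEM26].

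Several of our tools come from elsewhere.

- Hiding latent structure by random relabeling is the device of [FKSX22, JRSW24].
- The backward recursion in Lemma 2 is superhedging duality [SV01]. See [RS17] for a related equivalence, and [Cle24, Cle26] for complete-class theorems for betting tests. We convert the hedge into a single test function at constant cost.
- Refutation is known to imply learning in supervised problems [Vad17, KL18].
- Inequality (8) is a form of the Hellinger-process bounds in [JS03].
- Theorem 2(a) uses the conditioning argument of [RT12, BH13]. Related polynomial equivalences appear in robust statistics [BV24] and property testing [DT25].
- Theorem 2(b) combines the Bell inequality of [CHSH69], the correlations of [PR94] and matrix shares in the style of [Blo84].
- Proposition 1 uses the Le Cam–Birgé theory of tests between convex sets [LeC86].

### 6.2 Scope

The results are statistical. The optimal test functions depend on the penalty and may be expensive to compute. The converses use the slack (1) between the ranges of rewards and values.

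We require safety for $\pi$ whenever $Q^\pi\in\mathcal Q^\pi$. Hence we do not characterize procedures whose validity needs a further promise, such as realizability for all policies at once [TWS24], apart from the promise in Section 5. Nor do we treat optimization under $Q^\star$-realizability alone. For $H\ge2$, our converses apply only to procedures that tolerate tags.

## 7 Main Proofs

Fix a candidate and a set $\mathcal I$ of instances. Except in Lemma 1, where $\mathcal I=\mathcal I(\pi,Q)$, this set is arbitrary. We prove each inequality for one candidate, and the theorems follow by maximizing over candidates.

A *null law* is a distribution $\mathbb N$ of $n$ episodes under which $\mathbb E[\delta_t\mid\mathcal H_t]=0$ for all $t$. These constraints are linear in $\mathbb N$, so the null laws form a convex set. By (1), every $x$ has an outcome law with centered TD error. We use it wherever a conditional law is otherwise undefined. An MDP has $Q^\pi=Q$ exactly when the TD error is centered at every $x$.

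A *robust refutation* is a $[0,1]$-valued function $T$ of the data such that $\mathbb E_{\mathbb N}T\le1/4$ for all null laws and $\mathbb E_IT\ge3/4$ for all $I\in\mathcal I$. Let $n_{\rm ref}$ be the least sample size for which one exists. We show that $n_{\rm ref}\le n_{\rm rob}$, and that $n_{\rm ref}$, $n_{\rm test}$ and $n_{\rm agg}$ agree up to constants.

### 7.1 From oracle inequalities to refutations

**Lemma 1.** $n_{\rm ref}\le n_{\rm rob}$.

*Proof.* Let $n=n_{\rm rob}$, and let $\mathcal C$ be the finite set of prefixes of untagged datasets that end in a state. For $L$ a multiple of $|\mathcal C|$, take the rule of Definition 2 with $v=J(Q)+1/L$. Let $T_L$ be the probability that it chooses $\pi$ when independent uniform tags are attached to the data. For each $I\in\mathcal I(\pi,Q)$, power gives $\mathbb E_IT_L\ge3/4$ for all large $L$.

Fix a null law $\mathbb N$. We simulate it in a fixed MDP by storing the history in the tag. Partition $[L]$ uniformly at random into equal cells indexed by $\mathcal C$.

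Suppose the tag of a state $s$ lies in the cell of a prefix $\omega$ that ends in $s$ before the end of an episode. Under action $a$, the MDP draws $y\sim\mathbb N(\cdot\mid\omega,a)$. It then draws the new tag uniformly from the cell of $(\omega,a,y)$. At all other tagged states it uses a centered outcome law and a uniform tag. This MDP has $Q^\pi=Q$, and so $V^\pi<v$.

The data collector draws actions and first states according to $\mathbb N$, given the untagged history. It tags each first state uniformly from the cell of the resulting prefix.

For every partition, the untagged data have law $\mathbb N$. The $n(H+1)$ tags come from distinct cells. After averaging over the partition, they form a uniform tuple of distinct elements, independent of the untagged data. This is within total variation $n^2(H+1)^2/L$ of independent uniform tags. Safety thus gives
$$\mathbb E_{\mathbb N}T_L\le \tfrac14+n^2(H+1)^2/L .$$
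The functions $T_L$ lie in a finite-dimensional cube, and any limit point as $L\to\infty$ is a robust refutation. ∎

### 7.2 From refutations to test functions

**Lemma 2.** $n_{\rm test}\le1024\,n_{\rm ref}$.

*Proof.* Let $T$ be a robust refutation on $n$ episodes.

*Step 1: multipliers.* Set $W_{nH}=T$. For a sequence $\omega$ of $t-1$ transitions, set
$$W_{t-1}(\omega)=\max_x\max_q\sum_yq(y)\,W_t(\omega,x,y).$$
Here $x$ ranges over the pairs that can follow $\omega$, and $q$ over the laws with $\sum_yq(y)\delta(x,y)=0$. All $W_t$ lie in $[0,1]$. The maximizers define a null law, so $W_0\le1/4$.

By linear programming duality, the inner maximum equals $\min_\lambda\max_y\{W_t(\omega,x,y)-\lambda\delta(x,y)\}$. Hence there is an $\mathcal H_t$-measurable $\lambda_t$ with
$$W_t-W_{t-1}\le\lambda_t\delta_t\qquad\text{for every outcome }y_t.$$
The left side is at least $-1$, so (1) forces $|\lambda_t|\le2$.

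*Step 2: one test function per episode.* Within each episode, replace $\lambda_t$ by zero once the running sum of $\lambda_t\delta_t$ in that episode has reached $1$. The running sums then stay in $[-1,4]$. In episode $i$, the final sum is at least $\Delta_i=W_{iH}-W_{(i-1)H}$.

Put $\alpha_i=1-W_{(i-1)H}$. Given the earlier episodes, the stopped multipliers times $\alpha_i/32$ define an admissible test function $f_i$. On episode $i$ it satisfies
$$\xi_i:=\alpha_i\Delta_i/32\ \le\ D_{f_i}\ \le\ 1/8 .$$
The map $D\mapsto D-4D^2$ increases on $(-\infty,1/8]$. Also, $e^w\le1+w+w^2$ for $|w|\le1$, which gives $e^{\xi-6\xi^2}\le1+\xi-4\xi^2$ for $|\xi|\le1/32$. Therefore
$$\mathbb E_I\big[e^{\xi_i-6\xi_i^2}\mid\text{earlier episodes}\big]\le1+G_I(f_i)\le e^{G_I(f_i)}.\tag{7}$$

*Step 3: a pathwise bound.* With $\psi(w)=2w-w^2$,
$$\xi_i-6\xi_i^2\ \ge\ \frac{2\alpha_i\Delta_i-\Delta_i^2}{64}=\frac{\psi(W_{iH})-\psi(W_{(i-1)H})}{64}.$$
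Since $\psi(T)\ge T$ and $\psi(W_0)\le7/16$, the sum over the $n$ episodes is at least $(T-7/16)/64$.

*Step 4: averaging.* Repeat the construction on $1024$ disjoint blocks of $n$ episodes from $I\in\mathcal I$. By Hoeffding's inequality, the average of $T$ over the blocks is at least $11/16$, except with probability $e^{-8}$. In that case $\sum_i(\xi_i-6\xi_i^2)\ge4$.

By (7) and Markov's inequality, $\sum_iG_I(f_i)\ge\sum_i(\xi_i-6\xi_i^2)-3$, except with probability $e^{-3}$. So $\sum_iG_I(f_i)\ge1$ with probability at least $3/4$. The learner outputs the average of the $1024n$ functions $f_i$. This function is admissible, and by concavity its gain is then at least $1/(1024n)$. ∎

### 7.3 Analysis of the estimator

For $|D|\le1/2$, we have
$$e^{D-D^2}\le1+D\qquad\text{and}\qquad e^{-(D-D^2)}\le1-D+4D^2 .$$
Let $f$ be admissible and fixed before the last $m$ episodes. Markov's inequality gives two facts.

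(i) If $Q=Q^\pi$, each $D_{f,i}$ has conditional mean zero, even with tags and adaptive sampling. So (5) fails with probability at most $e^{-\rho}$.

(ii) If $G_I(f)\ge1/n$, then (5) holds on $I$ with probability at most $e^{\rho-m/n}$.

By (i), some true value function is removed with probability at most $N\kappa e^{-\rho}=\eta/4$.

Now consider the candidates with $I\in\mathcal I(\pi,Q)$. Except with probability $N4^{-\kappa}\le\eta/2$, each of them has a learned test function of gain at least $1/n_{\rm test}$. By (ii), they are then all removed, except with probability $Ne^{-\rho}\le\eta/4$. This proves the two-sided bound on $\widehat V_{\min}^\pi$.

Inequality (2) follows from $V^{\widehat\pi}\ge\widehat V^{\widehat\pi}_{\min}\ge\widehat V^\pi_{\min}$. Finally, take $\eta=1/4$, ignore the tags, and choose $\pi$ exactly when $\widehat V^\pi_{\min}\ge v$. This rule satisfies Definition 2, so $n_{\rm rob}\le c\,n_{\rm test}\log(2N)$.

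### 7.4 Equivalence with the Bellman energy

**Lemma 3.** $n_{\rm agg}\le12\,n_{\rm test}$.

*Proof.* Fix a prior and let $n=n_{\rm test}$. Learn $f$ from the first $n$ episodes, and let $U=\prod_i(1+D_{f,i})$ over the next $11n$. Fact (ii) with $\rho=8$ shows that $U\ge e^8$ with probability at least $3/4-e^{-3}$.

We can write $U=\prod_t(1+g_t\delta_t)$, where $g_t$ is $f(o_t,x_t)$ divided by one plus the preceding partial sum of $D_f$. The factor $g_t$ is $\mathcal H_t$-measurable and $|g_t|\le1/3$. Since $\sqrt{1+w}\le1+w/2-w^2/10$ for $|w|\le1/2$,
$$\mathbb E\big[\sqrt{1+g_t\delta_t}\mid\mathcal H_t\big]\le1+\min\Big\{\frac{|b_t|}6,\frac{5b_t^2}{8\sigma_t^2}\Big\}\le1+\Gamma_t .$$
The last step bounds the minimum by the average with weights proportional to $|b_t|$ and $\sigma_t^2$.

It follows that $\mathbb E[\sqrt U e^{-\mathcal E_{12n}}]\le1$. Hence $\mathcal E_{12n}\ge\frac12\log U-3$, except with probability $e^{-3}$. Altogether, $\mathcal E_{12n}\ge1$ with probability at least $3/4-2e^{-3}>1/2$. ∎

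For the reverse direction, write the data as a finite sequence of variables. Given laws $\mathbb P$ and $\mathbb N$, let $p_j$ and $q_j$ be the conditional laws of the $j$th variable given its predecessors. Put $h_j=1-\sum\sqrt{p_jq_j}$.

**Lemma 4.** *Suppose that $\mathbb E_{\mathbb P}\min\{1,\sum_jh_j\}\ge1/32$ whenever $\mathbb P$ is a finite mixture of $n$-episode laws from $\mathcal I$ and $\mathbb N$ is a null law. Then $n_{\rm ref}\le cn$.*

*Proof.* Let $R=\prod_j(q_j/p_j)$ be the likelihood ratio. Put $R'=\min\{R,1\}$ and $\Sigma=\min\{1,\sum_jh_j\}$. Since $(1-h)e^h\le1$, successive conditioning gives
$$1\ \ge\ \mathbb E_{\mathbb P}\big[\sqrt R\,e^{\sum_jh_j}\big]\ \ge\ \mathbb E_{\mathbb P}[R'(1+\Sigma)]\ \ge\ 1+\mathbb E_{\mathbb P}\Sigma-2\,\mathbb E_{\mathbb P}[1-R'].$$
The last expectation is the total variation distance, so
$$\mathrm{TV}(\mathbb P,\mathbb N)\ge\tfrac12\mathbb E_{\mathbb P}\Sigma\ge1/64.\tag{8}$$
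Both sets of laws are convex. By the minimax theorem, some $[0,1]$-valued $T_0$ satisfies
$$\inf_{I\in\mathcal I}\mathbb E_IT_0\ \ge\ \sup_{\mathbb N}\mathbb E_{\mathbb N}T_0+1/64 .$$
Average $T_0$ over a large constant number of consecutive blocks, and reject if the average exceeds $\sup_{\mathbb N}\mathbb E_{\mathbb N}T_0+1/128$. Under a null law, each block is conditionally null given the earlier ones. The Azuma–Hoeffding inequality thus bounds both errors by $1/4$. ∎

Apply the lemma with $n=n_{\rm agg}$ and the sequence $x_1,y_1,x_2,y_2,\dots$ Consider the variable $y_t$, with conditional laws $p$ and $q$. Put $g=b_t/(4(\sigma_t^2+|b_t|))$, so that $|g\delta|\le3/8$. We have $\mathbb E_q[1+g\delta]=1$, and $(1+w)^{-1}\le1-w+2w^2$ for $w\ge-1/2$. The Cauchy–Schwarz inequality therefore gives
$$\Big(\sum\sqrt{pq}\Big)^2\le\mathbb E_p\frac1{1+g\delta}\le1-gb_t+2g^2\sigma_t^2\le1-\frac{\Gamma_t}8 .$$
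Thus $\sum_jh_j\ge\mathcal E_n/16$, and (4) yields $n_{\rm ref}\le c\,n_{\rm agg}$. Together with Lemmas 1–3 and Section 7.3, this proves Theorem 1. ∎

### 7.5 Proof of Theorem 2(a)

Take the rules of Definition 1 with $v\downarrow J(Q)$, and pass to a limit point of their probabilities of choosing $\pi$. This shows that $Q$ is refutable on $\mathcal I(\pi,Q)$ with $n_{\rm iid}$ samples, in the sense of Section 4.3. By Lemmas 2 and 3, it remains to prove the following.

**Lemma 5.** *If $H=1$ and $Q$ is refutable on $\mathcal I$ with $n$ samples, then $n_{\rm ref}\le cn^2\Lambda$.*

*Proof.* Let $T$ be the rejection probability of the test. Any transition law $q$ with $\mathbb E_q[\delta\mid x]=0$ comes from an instance with $Q^\pi=Q$. So $\mathbb E_{q^{\otimes n}}T\le1/4$ for every such $q$.

Draw $I$ from a prior on $\mathcal I$, and then draw transitions $Z_1,Z_2,\dots$ Let $p_t$ be the law of $Z_t$ given $Z_{<t}$, and let $e_t\in[0,\Lambda]$ be the corresponding conditional entropy. Given $Z_{<t}$, each later transition has marginal $p_t$. The chain rule then gives
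$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_t,\dots,Z_{t+n-1}\mid Z_{<t})\,\big\|\,p_t^{\otimes n}\big)=\sum_{j=0}^{n-1}(e_t-e_{t+j}).$$
Summed over $t\le m:=\lceil16n^2\Lambda\rceil$, the right side telescopes to at most $n^2\Lambda/2$. By Pinsker's and Jensen's inequalities, the expected total variation distance, averaged over $t$, is at most $1/8$.

Since $\mathbb ET(Z_t,\dots,Z_{t+n-1})\ge3/4$, the variables $\tau_t=\mathbb E_{p_t^{\otimes n}}T$ satisfy $\frac1m\sum_t\mathbb E\tau_t\ge5/8$.

Now let $q_t$ be the conditional laws of any null law on $m$ transitions, and let $h_t=1-\sum\sqrt{p_tq_t}$. Then
$$(\tau_t-\tfrac14)_+^2\le\mathrm{TV}(p_t^{\otimes n},q_t^{\otimes n})^2\le1-(1-h_t)^{2n}\le2nh_t .$$
As $m\ge2n$, we obtain
$$\mathbb E\min\Big\{1,\sum_th_t\Big\}\ \ge\ \frac1m\sum_t\mathbb E(\tau_t-\tfrac14)_+^2\ \ge\ \frac9{64}.$$
Lemma 4 completes the proof. ∎

### 7.6 Proof of Theorem 2(b)

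We build an environment in which the successor states prove that the TD error is a function of the current state, without revealing which function.

**Construction.** Take one action, $\gamma=1/2$ and $\mathcal R=\{-1,0,1\}$. There is a start state $s_0$, *query* states $(j,z)\in[n^2]\times\mathbb F_2^k$, and *answer* states $(\beta,\phi,\chi)\in\mathbb F_2\times\mathbb F_2^k\times\mathbb F_2^k$. Thus $\Lambda\le ck$. The class is $\{0,Q\}$, where
$$Q(s_0)=-\tfrac14,\qquad Q(j,z)=0,\qquad Q(\beta,\phi,\chi)=\tfrac14(-1)^\beta .$$

For vectors $\theta_j\in\mathbb F_2^k$ and matrices $A_j\in\mathbb F_2^{k\times k}$, consider the MDP with zero rewards in which
$$(j,z)\ \longmapsto\ \big(\theta_j^\top z,\ A_jz,\ (A_j^\top+\theta_j\theta_j^\top)z\big)$$
and all other states are absorbing. Let $\mu$ be uniform on the query states. Set $u=0$ on these instances and $u=\infty$ elsewhere.

**Upper bound on $n_{\rm iid}$.** Constant rules handle $v\le-1/4$ and $v\ge0$. For other $v$, split the sample into a large constant number of groups of size $n+1$. In each group, take the first pair of queries with the same index $j$, if there is one. On our instances a group contains such a pair with probability at least $1-e^{-1/2}$, so there are $40$ pairs with probability at least $3/4$.

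Call an outcome *legal* if it has reward zero and its successor is an answer state. A pair with queries $(j,z)$ and $(j,z')$ *wins* if both outcomes are legal and
$$z'^\top\phi+z^\top\chi'=\beta\beta' .$$
Choose $\pi$ exactly when there are at least $40$ pairs and the first $40$ all win. On our instances every pair wins, which gives power.

For safety, suppose that $Q^\pi=Q$, and condition on all the current states. The outcomes are then independent. At a query, let $p_0$ and $p_1$ be the probabilities of a legal outcome with $\beta=0$ and $\beta=1$, and let $p_*=1-p_0-p_1$. Since the TD error is centered, $|p_0-p_1|/8\le3p_*/2$.

If $p_*\ge1/26$ for either member of a pair, the pair loses with probability at least $1/26$. Otherwise $p_0,p_1\ge1/4$ for both members. In this case, draw independent bits $a_0,a_1,a'_0,a'_1$, where $a_\beta$ has the law of $z'^\top\phi$ given a legal outcome with bit $\beta$, and $a'_{\beta'}$ has the corresponding law of $z^\top\chi'$. The four equations $a_\beta+a'_{\beta'}=\beta\beta'$ sum to $0=1$, so their failure probabilities sum to at least one. The pair therefore loses with probability at least $1/16$.

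Hence $\pi$ is chosen with probability at most $(25/26)^{40}<1/4$.

**Lower bound on $n_{\rm agg}$.** Take all $\theta_j$ and $A_j$ independent and uniform. Suppose that the current query $(j,z)$ has $z$ outside the span of the earlier vectors $z_i$ with index $j$. Choose $\zeta$ with $\zeta^\top z_i=0$ for all $i$ and $\zeta^\top z=1$. The bijection
$$(\theta_j,A_j)\mapsto(\theta_j+\zeta,\ A_j+\theta_j\zeta^\top)$$
preserves all three components of every earlier answer, and flips $\theta_j^\top z$. Hence $b_t=0$.

The number $\ell$ of earlier queries with index $j$ is binomial, with $\mathbb E2^\ell\le e^{t/n^2}$. Let $m=\lfloor n^2k/4\rfloor$. The probability that one of the first $m$ vectors lies in the corresponding span is at most
$$m\,e^{m/n^2}2^{-k}\ \le\ n^2e^{k/2-1}2^{-k}\ \le\ e^{-1}.$$
So $\mathbb E\min\{1,\mathcal E_m\}<1/2$, and $n_{\rm agg}>m$. ∎

## 8 Proofs for Sections 4 and 5

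### 8.1 Proof of Corollary 1

Suppose that $Q$ is refutable with $n$ samples on an arbitrary set $\mathcal I$. Lemmas 5 and 2 give a deterministic learner that uses $m\le cn^2\Lambda$ transitions. Its possible outputs form a class $\mathcal F$ of size at most $2^{m\Lambda}$. On each $I\in\mathcal I$, one of them has
$$\langle f,\mathcal B^\pi Q\rangle_\mu\ge G_I(f)\ge1/m .$$
Thus (6) holds on $\mathcal I$ with $d\le cn^2\Lambda^2$. This proves the first inequality, and we reuse it below.

For the second, remove a candidate when the empirical mean of $f\delta$ exceeds $1/(2d_\star)$ for some $f$ in its class, and choose $\pi$ exactly when every remaining candidate has $J(Q)\ge v$. Hoeffding's inequality and a union bound over at most $Ne^{d_\star}$ functions give safety and power. ∎

### 8.2 Proof of Corollary 2

Let $d$ be as in Section 8.1; the argument there did not use finiteness of the class. Cover $\mathcal Q^\pi$ by closed balls of radius $1/(8d)$. In each ball, select a member $Q'$ of the class that minimizes $J$. Let $\mathcal F$ consist of $0$, the classes (6) of the selected functions, and their negatives.

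Fix a realizable instance. If $J(Q)<V^\pi-u$, then the same holds for the representative $Q'$ of a ball containing $Q$. Moreover $\|\mathcal B^\pi Q-\mathcal B^\pi Q'\|_\infty\le1/(2d)$. So some $f\in\mathcal F$ satisfies
$$-\langle df,\mathcal B^\pi Q\rangle_\mu\ge\tfrac12\ge V^\pi-J(Q).$$
For all other $Q$, take $f=0$. This shows that
$$\min_{Q\in\mathcal Q^\pi}\ \max_{w\in d\cdot\mathrm{conv}(\mathcal F)}\big\{J(Q)-\langle w,\mathcal B^\pi Q\rangle_\mu\big\}\ge V^\pi-u .$$
The objective is affine in each variable, so the minimax theorem gives the lower bound. Taking $Q=Q^\pi$ gives the upper bound. ∎

### 8.3 Proof of Corollary 3

Let $\mathcal F$ and $d$ be as in Section 8.1, for the set $\mathcal I_\epsilon$. Fix $M\in\mathcal M$, and write $b=\mathcal B^\pi Q$ and $X=\{x:|b(x)|\ge\epsilon\}$. We may assume that $X$ is nonempty.

Every $\mu$ supported on $X$ gives an instance in $\mathcal I_\epsilon$. By the minimax theorem, some $\bar f\in\mathrm{conv}(\mathcal F)$ has $\bar fb\ge1/d$ throughout $X$. On $X$, it therefore has the sign of $b$ and magnitude at least $2/(3d)$.

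Sample members of $\mathcal F$ according to the weights of $\bar f$. By Hoeffding's inequality and a union bound over at most $2^\Lambda$ points, some average of $\lceil cd^2\Lambda\rceil$ members has the same signs on $X$. The signs of all such averages form an $\epsilon$-sign class, with $\log|\mathcal G|\le cd^3\Lambda\le cn^6\Lambda^7$.

Conversely, the appropriate member $g$ of an $(\epsilon^2/6)$-sign class satisfies
$$gb\ \ge\ |b|-\epsilon^2/3\ \ge\ \tfrac23b^2-\epsilon^2/3 .$$
So $\langle g,b\rangle_\mu\ge\epsilon^2/3$ on $\mathcal I_\epsilon$. Reject if the empirical mean of $g\delta$ exceeds $\epsilon^2/6$ for some $g\in\mathcal G$, and apply Hoeffding's inequality. ∎

### 8.4 Proof of Proposition 1

**Upper bound.** The untagged transition law of each permitted instance lies in $\mathcal V_{Q^\pi}$. To see this, let $F$ be the untagged law of a transition whose state-action pair is drawn from the occupancy measure.

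We use the following result of Le Cam and Birgé [LeC86, Chapter 16]. If two convex sets of laws satisfy $\sum\sqrt{PP'}\le1-h$ for every pair, then some test between them, based on $n$ independent samples, has both worst-case errors at most $(1-h)^n$.

Discard the candidates with empty $\mathcal V_Q$, and run this test on every remaining pair with $|J(Q)-J(Q')|>\epsilon$. Output $J(Q)$ for a candidate that wins all its tests. With probability at least $1-Ne^{-nh(\epsilon)}$, the true candidate wins all its tests. Any other such winner then has value within $\epsilon$ of $V^\pi$.

**Lower bound.** Given $P\in\mathcal V_Q$ and a corresponding $F$, take two copies of $\mathcal S$, each closed under transitions. The first has kernel $F(y\mid x)$, and the second has kernel $(P-F/C)(y\mid x)$. Both have centered TD errors, so $Q^\pi=Q$.

Start in the first copy. By the flow equation, the occupancy measure is the $x$-marginal of $F$. Draw the data from $F/C$ on the first copy and from $P-F/C$ on the second. The concentrability is at most $C$, and the untagged law is $P$.

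Split $[L]$ at random into two halves, and spread each copy uniformly over the tags in one half. The observed tags are distinct except with probability $O(n^2/L)$. Given that they are distinct, they are uniform by symmetry. So the data are within total variation $O(n^2/L)$ of $P^{\otimes n}$ with independent uniform tags.

Apply this construction to both members of a pair $P,P'$ attaining $h(2\epsilon)$. An $\epsilon$-accurate estimator distinguishes them. Letting $L\to\infty$ gives
$$\tfrac14\ \le\ \mathrm{TV}(P^{\otimes n},P'^{\otimes n})^2\ \le\ 2n\,h(2\epsilon).\qquad∎$$

## References

[AHKJ26] P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

[BH13] F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.

[Blo84] R. Blom. An optimal class of symmetric key generation systems. EUROCRYPT, 1984.

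[BV24] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

[CHSH69] J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. *Physical Review Letters*, 1969.

[CJ19] J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.

[Cle24] E. Clerico. On the optimality of coin-betting for mean estimation. arXiv:2412.02640, 2024.

[Cle26] E. Clerico. Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769, 2026.

[DEM26] Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.

[DT25] C. Dwork, P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653, 2025.

[FKSX22] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022; arXiv:2111.10919.

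[JH20] N. Jiang, J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.

[JRSW24] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024; arXiv:2403.17091.

[JS03] J. Jacod, A. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[KL18] P. Kothari, R. Livni. Improper learning by refuting. ITCS, 2018.

[LeC86] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[LSW26] H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.

[PKBK23] J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 2023.

[PR94] S. Popescu, D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 1994.

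[RS17] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[SV01] G. Shafer, V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[TWS24] V. Tkachuk, G. Weisz, C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809, 2024.

[UHJ20] M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.

[Vad17] S. Vadhan. On learning vs. refutation. COLT, 2017.

[XCJ+21] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.

[XJ21] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

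[Zan23] A. Zanette. When is realizability sufficient for off-policy reinforcement learning? ICML, 2023.

[ZW22] A. Zanette, M. J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. NeurIPS, 2022.
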